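\documentclass[11pt]{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{remark}{Remark}

\setlist{noitemsep, topsep=1ex, parsep=1ex}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\lplus}{\Lambda_{+}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\diag}{\operatorname{Diag}}

\title{Ranks, irreducibility, and minimality of derivative polynomials in hyperbolic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
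Given a hyperbolic system $(\V,p,e)$ of degree $n$, we study the factorization of its derivative polynomials $p^{(m)}$, $1\le m\le n-1$. Gowda, Jeong, and Shukla \cite{GJS} proved that these are minimal when some sum of rank-one elements lies in the interior of the hyperbolicity cone. We show that, for squarefree $p$, a single rank-one element forces every $p^{(m)}$ to be irreducible, and hence minimal. For an arbitrary $p$ with a rank-one element, we determine the minimal polynomial of every derivative cone. When $p$ is squarefree and the cone has an element of rank $r$, we show that $p'$ has at most $r$ irreducible factors, each of degree at least $(n-r)/r^2$; both bounds are attained for every $r$. Elements of coprime ranks force irreducibility in an explicit range of orders $m$. Finally, with no assumption on ranks, all derivative polynomials of a minimal polynomial in a generic direction are irreducible and minimal.
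\end{abstract}

\section{Introduction}

Hyperbolic polynomials originated in the theory of partial differential equations and are now a standard tool in conic optimization and real algebraic geometry \cite{Garding, BGLS, Renegar, HV}. In this article, we strengthen a theorem of Gowda, Jeong, and Shukla \cite{GJS} on the minimality of derivative polynomials by studying how these polynomials factor. We first fix the terminology.

Let $\V$ be a finite-dimensional real vector space and $p$ a homogeneous polynomial of degree $n$ on $\V$. We call $(\V,p,e)$ a \emph{hyperbolic system} if $p(e)\ne0$ and, for every $x\in\V$, the roots of $t\mapsto p(te-x)$ are real. These roots $\lambda_1(x)\ge\cdots\ge\lambda_n(x)$ are the \emph{eigenvalues} of $x$, and the number of nonzero ones is the \emph{rank} of $x$. The \emph{hyperbolicity cone} is $\lplus=\{x:\lambda_n(x)\ge0\}$, and its interior is denoted by $\Lambda_{++}$. Writing $D_d$ for differentiation in the direction $d$, the \emph{derivative polynomials} are
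\[ p'=D_ep,\qquad p^{(m)}=D_e^mp\quad(0\le m\le n-1). \]
They are hyperbolic in the direction $e$, and their cones $\lplus^{(m)}$ contain $\lplus$. A hyperbolic polynomial is \emph{minimal} if no hyperbolic polynomial of smaller degree has the same cone. By a result of Helton and Vinnikov \cite[Lemma 2.1]{HV}, the minimal polynomial of a hyperbolicity cone is unique up to scaling and divides every hyperbolic polynomial having that cone. Thus,
\[ \text{irreducible}\ \Longrightarrow\ \text{minimal}\ \Longrightarrow\ \text{squarefree}. \]

Ito and Louren\c{c}o \cite[Proposition 3.5]{IL} proved that $p$ and its derivative polynomials are minimal when $\lplus$ is pointed and all its extreme rays have rank one. Gowda, Jeong, and Shukla \cite{GJS} reached the same conclusion from a \emph{scaled Jordan frame}, that is, from finitely many rank-one elements of $\lplus$ with sum in $\Lambda_{++}$. Such a frame has at least $n$ elements, and many minimal systems have none. Among them are the duals of chordal sparse semidefinite cones, whose minimal polynomials were found by Gouveia, Ito, and Louren\c{c}o \cite{GIL}, unless the graph is a disjoint union of cliques; see Example \ref{ex:chordal}. Some hypothesis is needed, however, because the derivative of a minimal polynomial can fail to be minimal; see Example \ref{ex:count}.

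Our results are as follows. Let $p$ be squarefree (for instance, minimal) and $1\le m\le n-1$.
\begin{itemize}
\item If there is one rank-one element, then $p^{(m)}$ is irreducible, and hence minimal. This weakens the hypothesis in \cite{GJS} and strengthens the conclusion. Allowing repeated factors in $p$, we also find the minimal polynomial of $\lplus^{(m)}$ and a necessary and sufficient condition for the minimality of $p^{(m)}$ (Theorem \ref{thm:rankone}).
\item If $\lplus$ has an element of rank $r\ge1$, then $p^{(m)}$ has at most $r$ irreducible factors, each of degree at least $(n-m+1-r)/r^2$ (Theorem \ref{thm:rankr}). For $m=1$, both bounds are attained for every $r$.
\item If $\lplus$ has elements whose ranks are at most $R$ and have greatest common divisor one, then $p^{(m)}$ is irreducible for $R\le m\le n-2R+1$ (Theorem \ref{thm:gcd}).
\item If $p$ is minimal, then $D_d^mp$ is irreducible for all $d\in\Lambda_{++}$ outside a proper algebraic subset, with no assumption on ranks (Theorem \ref{thm:generic}).
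\end{itemize}
The first three statements hold for every choice of the direction $e$ in $\Lambda_{++}$. The case $m=1$ of the last one follows from Bertini's classical theorem. For $m\ge2$, the polynomials $D_d^mp$ do not form a linear system, and a different argument is needed. These polynomials are the higher polars of algebraic geometry; their local branches at a singular point have been studied by Casas-Alvero \cite{Casas}, among others.

\section{Preliminaries}

Throughout, $(\V,p,e)$ has degree $n\ge2$, and we normalize $p(e)=1$ in the proofs. We write $\lambda(x)$ for the vector of eigenvalues of $x$ and $\tr(x)$ for their sum. As the coefficient of $t^{n-1}$ in $p(te+x)$, the trace is linear. We write $x\le y$ when $y-x\in\lplus$. We put $L=\lplus\cap(-\lplus)$ and call $p$ \emph{complete} if $L=\{0\}$.

\begin{proposition}\label{prop:basic}
\textup{(\cite{Garding, Renegar}; see also \cite[Section 2]{IL})}
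\begin{itemize}
\item[$(a)$] $\lplus$ is a closed convex cone. The polynomial $p$ is hyperbolic in every direction $d\in\Lambda_{++}$, with the same cone and the same rank function.
\item[$(b)$] $\rank(c)=0\iff c\in L\iff D_cp=0$.
\item[$(c)$] If $p$ is complete and $n\ge3$, then $p'$ is complete.
\item[$(d)$] If $0\le x\le y$, then $\rank(x)\le\rank(y)$. Equality holds if and only if $x$ lies in the relative interior of the smallest face of $\lplus$ containing $y$.
\end{itemize}
\end{proposition}

The next result is Gurvits's consequence of the Helton--Vinnikov theorem.

\begin{proposition}\label{prop:lax}
\textup{\cite[Proposition 1.2]{Gurvits}}
For any $x,y\in\V$, there are real symmetric $n\times n$ matrices $A$ and $B$ with $\lambda(ax+by)=\lambda(aA+bB)$ for all $a,b\in\R$.
\end{proposition}

Together with Rellich's theorem \cite[Chapter II, Theorem 6.1]{Kato}, this shows that the eigenvalues of $x+sy$, suitably labeled, are real-analytic functions of $s\in\R$.

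We need three consequences of Rolle's theorem. Let $\varphi$ be a real-rooted polynomial of degree $n$, and let $1\le m\le n-1$.
\begin{itemize}
\item[(R1)] A multiple root of $\varphi^{(m)}$ is a root of $\varphi$ of multiplicity at least $m+2$.
\item[(R2)] A root of $\varphi$ of multiplicity greater than $m$ is the smallest root of $\varphi$ if and only if it is the smallest root of $\varphi^{(m)}$.
\item[(R3)] If $c\in\lplus$ has rank $r$, then its rank relative to $p^{(m)}$ is $\min\{r,n-m\}$.
\end{itemize}

Now let $h$ be a nonconstant complex factor of $p$, scaled so that $h(e)=1$. For $x\in\V$, the roots of $t\mapsto h(te-x)$ are real and their product is $h(x)$. So $h$ is real and hyperbolic, and irreducibility means the same over $\R$ and $\C$. We call these roots the \emph{$h$-eigenvalues} of $x$ and write $\rank_h(x)$ for the corresponding rank. Clearly, $\rank_{gh}=\rank_g+\rank_h$. We do not distinguish between proportional factors.

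If two polynomials, hyperbolic in the direction $e$, are coprime, then the resultant shows that they have no common eigenvalue on a dense open subset of $\V$. Call $w\in\V$ \emph{simple} if it has $n$ distinct eigenvalues. The discriminant shows that $p$ is squarefree if and only if a simple element exists, in which case such elements are dense. By (R1), \emph{the derivative polynomials of a squarefree $p$ are squarefree}.

\begin{proposition}\label{prop:essential}
Let $q$ be the minimal polynomial of $\lplus$. An irreducible factor $h$ of $p$ divides $q$ if and only if $\lambda_n(x)$ is an $h$-eigenvalue of $x$ for all $x$ in some nonempty open subset of $\V$.
\end{proposition}

\begin{proof}
The polynomials vanishing on $\partial\lplus$ are exactly the multiples of $q$; see \cite[Proposition 2.2 and Lemma 2.6]{GIL}. Also, $x\mapsto x-\lambda_n(x)e$ maps $\V$ continuously onto $\partial\lplus$. If $h$ divides $q$, then $q/h$ is nonzero at $x-\lambda_n(x)e$ for all $x$ in a nonempty open set, so $h$ vanishes at these points. Conversely, $\lambda_n(x)$ is always a $q$-eigenvalue of $x$. If it is an $h$-eigenvalue on a nonempty open set, then $h$ and $q$ are not coprime.
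\end{proof}

\section{Rank-one elements and minimal polynomials}

We start by showing that an element of $\lplus$ of positive rank has positive rank relative to every new factor created by differentiation. The proof uses the logarithmic derivative argument from the Gauss--Lucas theorem.

\begin{proposition}\label{prop:newfactor}
Let $c\in\lplus$ have positive rank. Let $h$ be irreducible and hyperbolic in the direction $e$, with $\rank_h(c)=0$. If $h$ has multiplicity $\mu\ge0$ in $p$, then it has multiplicity $\max\{\mu-m,0\}$ in $p^{(m)}$ for $1\le m\le n-1$.
\end{proposition}

\begin{proof}
By (R3) and induction, it suffices to treat $m=1$. If $\mu\ge1$, write $p=h^\mu g$. Then $p'=h^{\mu-1}(\mu h'g+hg')$. The polynomial $h$ divides neither $g$ nor the nonzero polynomial $h'$, so the claim holds.

Now let $\mu=0$ and suppose that $h$ divides $p'$. Since $h$ and $p$ are coprime, some element has an $h$-eigenvalue that is not a $p$-eigenvalue. Hence there is an $x\in\V$ with $h(x)=0$ and $p(x)\ne0$. Put $z=x+\mathrm{i}\varepsilon c$, where $\varepsilon>0$ is so small that $p(z)\ne0$. By Proposition \ref{prop:basic}$(b)$, $D_ch=0$. So $h(z)=h(x)=0$, and therefore $p'(z)=0$.

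Let $t_1,\ldots,t_n$ be the roots of $t\mapsto p(te+z)$; they are nonzero. When $\operatorname{Im}t>0$, the imaginary part of $te+z$ lies in $\Lambda_{++}$, so $p(te+z)\neq0$ by Proposition \ref{prop:basic}$(a)$. Thus $\operatorname{Im}t_j\le0$ for all $j$. Moreover, $\sum_j\operatorname{Im}t_j=-\varepsilon\tr(c)<0$. It follows that
\[ \operatorname{Im}\frac{p'(z)}{p(z)}=\sum_{j=1}^n\frac{\operatorname{Im}t_j}{|t_j|^2}<0, \]
which contradicts $p'(z)=0$.
\end{proof}

\begin{theorem}\label{thm:rankone}
\textup{(One rank-one element suffices)}
Suppose $(\V,p,e)$ has a rank-one element. Write $p=f_1^{\mu_1}\cdots f_l^{\mu_l}$ with distinct irreducible $f_i$, and let $\prod_{i\in I}f_i$ be the minimal polynomial of $\lplus$. Then the following hold for $1\le m\le n-1$.
\begin{itemize}
\item[$(i)$] $p^{(m)}=g_m\prod_{\mu_i>m}f_i^{\mu_i-m}$, where $g_m$ is irreducible and differs from the other factors shown.
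\item[$(ii)$] The minimal polynomial of $\lplus^{(m)}$ is $g_m\prod_{i\in I,\,\mu_i>m}f_i$.
\item[$(iii)$] $p^{(m)}$ is minimal if and only if $\mu_i\le m+1$ for $i\in I$ and $\mu_i\le m$ for $i\notin I$.
\end{itemize}
In particular, if $p$ is squarefree, then $p',p'',\ldots,p^{(n-1)}$ are irreducible and minimal, and $\lplus^{(1)}\subsetneq\cdots\subsetneq\lplus^{(n-1)}$.
\end{theorem}

\begin{proof}
Let $c$ have rank one. Replacing $c$ by $-c$ if necessary, we have $c\in\lplus$.

$(i)$ By (R3), $c$ has rank one relative to $p^{(m)}$. Ranks add over factors, so exactly one irreducible factor $g_m$ of $p^{(m)}$ gives $c$ positive rank, and it has multiplicity one. By Proposition \ref{prop:newfactor}, any other irreducible factor is an $f_i$ with $\mu_i>m$. Conversely, if $\mu_i>m$, then $\mu_i\rank_{f_i}(c)\le1$ forces $\rank_{f_i}(c)=0$. So $f_i$ has multiplicity $\mu_i-m$ in $p^{(m)}$.

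$(ii)$ Let $q_m$ be the minimal polynomial of $\lplus^{(m)}$; it is a squarefree divisor of $p^{(m)}$. By Proposition \ref{prop:basic}$(b)$, having rank zero depends only on the cone. So $\rank_{q_m}(c)>0$, and $g_m$ divides $q_m$. Now suppose $\mu_i>m$. By (R2), an $f_i$-eigenvalue of $x$ is the smallest $p$-eigenvalue of $x$ if and only if it is the smallest $p^{(m)}$-eigenvalue of $x$. By Proposition \ref{prop:essential}, $f_i$ divides $q_m$ if and only if $i\in I$.

Item $(iii)$ follows by comparing $(i)$ and $(ii)$. In the last assertion, the inclusions are strict because the minimal polynomials have different degrees.
\end{proof}

\begin{remark}
Squarefreeness and the rank-one element pass from $p$ to $D_dp$ for every $d\in\Lambda_{++}$. So, under these two hypotheses, all mixed derivatives $D_{d_1}\cdots D_{d_m}p$ with $d_j\in\Lambda_{++}$ and $1\le m\le n-1$ are irreducible as well.
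\end{remark}

The next statement contains the minimality theorem of \cite{GJS}, including its assertion about $p$ itself. That part is a variant of the argument with chains of faces in \cite[Proposition 3.5]{IL}.

\begin{corollary}
Suppose there are $x_0,\ldots,x_l\in\lplus$, with $x_0=0$ and $x_l\in\Lambda_{++}$, such that any two consecutive elements are comparable and have ranks differing by at most one. Then $p$ is minimal, and $p',\ldots,p^{(n-1)}$ are irreducible. In particular, this holds when there is a scaled Jordan frame.
\end{corollary}

\begin{proof}
Write $p=qh$, where $q$ is the minimal polynomial of $\lplus$. Let $x\le y$ be consecutive elements, taken in the appropriate order. From $x$ to $y$, neither $\rank_q$ nor $\rank_h$ decreases. By Proposition \ref{prop:basic}$(d)$, $\rank_q$ increases whenever $\rank_p$ does. As $\rank_p$ increases by at most one, $\rank_h(x)=\rank_h(y)$. Hence $\deg h=\rank_h(x_l)=\rank_h(0)=0$. So $p$ is minimal, and thus squarefree. The first $x_j$ of positive rank has rank one, so Theorem \ref{thm:rankone} applies. Given a scaled Jordan frame, take its partial sums; rank is subadditive by Proposition \ref{prop:lax}.
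\end{proof}

\begin{example}\label{ex:chordal}
Let $G$ be a chordal graph, $\V$ the space of symmetric matrices with sparsity pattern $G$, and $e$ the identity matrix. The product $p(X)=\prod_C\det X_C$ of the principal minors over the maximal cliques $C$ is minimal \cite[Theorem 3.1]{GIL}. If a vertex $v$ lies in two maximal cliques, then every $X\in\lplus$ with $X_{vv}>0$ has rank at least two, so there is no scaled Jordan frame. However, every chordal graph has a simplicial vertex. Such a vertex lies in just one maximal clique, so the corresponding diagonal matrix unit has rank one. By Theorem \ref{thm:rankone}, $D_d^mp$ is irreducible and minimal for all $d\in\Lambda_{++}$ and $1\le m\le n-1$.
\end{example}

\section{Elements of higher rank}

In this section, we extend the irreducibility result in two ways to systems that may have no rank-one element.

\subsection{The number and the degrees of the factors}

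The following inequality is proved by counting, with and without signs, the crossings between the eigenvalues relative to $p$ and those relative to a factor of $p'$.

\begin{proposition}\label{prop:degree}
Suppose $p$ is squarefree and $c\in\lplus$ has rank $r\ge1$. Then every nonconstant factor $h$ of $p'$ satisfies
\[ (n-r)\rank_h(c)\le r^2\deg h. \]
\end{proposition}

\begin{proof}
Put $a=\deg h$ and $\rho=\rank_h(c)$. Fix a simple element $w$ and let $x(s)=c+sw$. List the $p$-eigenvalues and the $h$-eigenvalues of $x(s)$ as real-analytic functions $\alpha_1,\ldots,\alpha_n$ and $\beta_1,\ldots,\beta_a$ on $\R$. For large $|s|$, the element $x(s)$ is simple, so these $n+a$ functions take distinct values. At $s=0$, they are all nonnegative. Define
\[ \delta_{ij}=\beta_j-\alpha_i,\qquad I_0=\{i:\alpha_i(0)=0\},\qquad J_0=\{j:\beta_j(0)=0\}, \]
so that $|I_0|=n-r$ and $|J_0|=a-\rho$.

For $1\le j\le a$ and $s_0\in\R$, let $K(j,s_0)$ be the set of all $i$ with $\delta_{ij}(s_0)=0$, with one exception: when $s_0=0$ and $j\in J_0$, we require $\delta_{ij}$ to vanish to order at least two at $0$. Put $\mu(j,s_0)=|K(j,s_0)|$.

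\emph{Step 1: the unsigned count.} The product of all $\delta_{ij}$ is, up to a constant, a resultant, and hence a polynomial in $s$. It is nonzero, and its degree is at most $an$ because each $\delta_{ij}$ is $O(|s|)$ at infinity. Each pair in $I_0\times J_0$ gives it a zero at $0$, and each member of each $K(j,s_0)$ gives it a further zero, counting multiplicity. Therefore,
\begin{equation}\label{eq:unsigned}
\sum_{j,s_0}\mu(j,s_0)\le an-(n-r)(a-\rho)=\rho(n-r)+ra.
\end{equation}

\emph{Step 2: $\mu(j,s_0)\le r+1$.} If $s_0=0$ and $j\notin J_0$, then $K(j,0)$ is disjoint from $I_0$ and the claim is clear. In the other cases, let $b=\lim_{s\to s_0}\beta_j(s)/s$. Let $\nu$ be the number of indices $i$ with $\alpha_i(s)\equiv bs$. The $\alpha_i$ are distinct functions, so $\nu\le1$. Taking the product over the remaining indices, we have
\[ \prod_i\big(bs-\alpha_i(s)\big)=p^{(\nu)}\big(bse-x(s)\big). \]
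This is a nonzero polynomial of degree at most $n-\nu$. Each remaining index in $I_0$ gives it a zero at $0$, and each remaining index in $K(j,s_0)$ gives it a further zero at $s_0$. Hence $(n-r-\nu)+(\mu(j,s_0)-\nu)\le n-\nu$, that is, $\mu(j,s_0)\le r+\nu$.

\emph{Step 3: the signed count.} The function $\sigma(s)=\sum_{i,j}\sgn\delta_{ij}(s)$, where $\sgn0=0$, has finitely many discontinuities. At $s=0$, the pairs with $i\in I_0$ contribute $\rho(n-r)$, and there are $ra$ other pairs. So
\begin{equation}\label{eq:sigma}
\sigma(0)\ge\rho(n-r)-ra.
\end{equation}
Since $x(s)/s\to w$ as $s\to\pm\infty$, we have $\sigma(+\infty)=-\sigma(-\infty)$. Telescoping gives
\[ 2\sigma(0)=\big[2\sigma(0)-\sigma(0^+)-\sigma(0^-)\big]+\sum_{s_0\ne0}\sgn(s_0)\big[\sigma(s_0^-)-\sigma(s_0^+)\big]. \]
In the term belonging to $s_0$ (including $s_0=0$), a pair $(i,j)$ contributes at most $2$, and it contributes $0$ unless $i\in K(j,s_0)$. Here we use the fact that a simple zero of $\delta_{ij}$ at $0$ contributes $0$ to the first bracket.

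Suppose $\mu=\mu(j,s_0)>0$. As $\beta_j(s)$ is a $p'$-eigenvalue of $x(s)$, we have $\sum_i1/\delta_{ij}=0$ in a punctured neighborhood of $s_0$. The poles of highest order must cancel. So there are two indices in $K(j,s_0)$ for which the functions $\delta_{ij}$ vanish to the same order and have leading coefficients of opposite signs. Their contributions cancel. By Step 2, the total contribution of $(j,s_0)$ is therefore at most
\[ 2(\mu-2)\le2\,\frac{r-1}{r+1}\,\mu. \]
Summing, and using \eqref{eq:unsigned} and \eqref{eq:sigma}, we get
\[ \rho(n-r)-ra\le\frac{r-1}{r+1}\big(\rho(n-r)+ra\big). \]
This rearranges to $\rho(n-r)\le r^2a$.
\end{proof}

\begin{theorem}\label{thm:rankr}
\textup{(One element of rank $r$)}
Suppose $p$ is squarefree and $\lplus$ has an element of rank $r\ge1$. For $1\le m\le n-1$, the polynomial $p^{(m)}$ has at most $r$ irreducible factors. Each of them, and hence the minimal polynomial of $\lplus^{(m)}$, has degree at least $(n-m+1-r)/r^2$.
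\end{theorem}

\begin{proof}
Let $c\in\lplus$ have rank $r$. By Proposition \ref{prop:newfactor}, $\rank_h(c)\ge1$ for every irreducible factor $h$ of $p^{(m)}$. By (R3), these ranks add up to at most $r$, which proves the first claim. The second claim is trivial if $r\ge n-m+1$. Otherwise, $c$ has rank $r$ relative to the squarefree polynomial $p^{(m-1)}$, and we apply Proposition \ref{prop:degree} to that polynomial.
\end{proof}

The next two examples show that neither bound can be improved for $m=1$.

\begin{example}\label{ex:count}
Let $r\ge2$ and $u_j=(\cos(j\pi/r),\sin(j\pi/r))$. On $\R\times\R\times\R^2$, take $e=(1,1,0)$ and
\[ p(z_1,z_2,y)=\prod_{j=0}^{r-1}\big(z_1z_2-\langle y,u_j\rangle^2\big). \]
The factors are irreducible and hyperbolic, and only the $j$th one vanishes at the boundary point $(1,1,u_j)$. So $p$ is minimal. The elements $(1,0,0)$ and $(0,1,0)$ of $\lplus$ have rank $r$. If $y$ has polar angle $\theta$ and $T_r$ is the Chebyshev polynomial, the classical factorization of $T_r(X)-\cos2r\theta$ gives
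\[ p=2^{1-2r}\|y\|^{2r}\Big[T_r\big(2z_1z_2/\|y\|^2-1\big)-\cos2r\theta\Big]. \]
The roots of $T_r'$ are $\cos(j\pi/r)$, $1\le j\le r-1$, so
\[ p'=r(z_1+z_2)\prod_{j=1}^{r-1}\Big(z_1z_2-\|y\|^2\cos^2\frac{j\pi}{2r}\Big). \]
Thus $p'$ has exactly $r$ irreducible factors. It is not minimal, as the factor with $j=1$ already defines its cone. The case $r=2$ shows that rank one cannot be replaced by rank two in Theorem \ref{thm:rankone}, even if $p$ is minimal and $e$ is a sum of rank-two elements of $\lplus$.
\end{example}

\begin{example}\label{ex:degree}
Let $r\ge1$. On $\R^{r+1}$, with coordinates $(z,u_1,\ldots,u_r)$, let $e=(1,\ldots,1)$ and $U=u_1\cdots u_r$. Define
\[ F_i=U\Big(1+\sum_{l\ne i}\frac{z}{u_l}-\frac{2rz}{u_i}\Big),\qquad p=UF_1\cdots F_r, \]
so that $n=r^2+r$. Up to a constant, $F_i$ is the elementary symmetric polynomial $E_r$ in the $r+1$ variables $z$, $u_l$ $(l\ne i)$, and $-u_i/(2r)$. Now $E_r$ is the derivative polynomial of the product of the variables, so it is irreducible by Theorem \ref{thm:rankone}. Its open hyperbolicity cone contains $(1,\ldots,1,-1/(2r))$, whose eigenvalues are $1$ (repeated $r-1$ times) and $1/(2r+2)$. Hence each $F_i$ is irreducible and hyperbolic in the direction $e$. The $F_i$ all involve $z$ and no two are proportional, so $p$ is squarefree.

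For $c=(1,0,\ldots,0)$, we have $F_i(te-c)=t^{r-1}(r+1-rt)$. So $c\in\lplus$ has rank $r$. Expanding in powers of $z$,
\[ p=U^{r+1}\Big(1-(r+1)z\sum_{l=1}^r\frac1{u_l}\Big)+O(z^2), \]
which shows that $p'$ vanishes when $z=0$. Thus $p'$ has the factor $z$, of degree $1=(n-r)/r^2$.
\end{example}

\subsection{Elements of coprime ranks}

Once the order of the derivative reaches the rank, the eigenvalues are distributed periodically among the irreducible factors.

\begin{proposition}\label{prop:period}
Suppose $p$ is squarefree, $w$ is simple, and $c\in\lplus$ has rank $r$. Let $k=n-m$ and assume $1\le r\le\min\{m,k\}$. Let $H_i$ be the irreducible factor of $p^{(m)}$ to which the $i$th largest $p^{(m)}$-eigenvalue of $w$ belongs. Then
\[ H_{k+1-i}=H_i\quad(1\le i\le r)\qquad\text{and}\qquad H_{i+r}=H_i\quad(1\le i\le k-r). \]
\end{proposition}

\begin{proof}
Put $f=p^{(m)}$. By Proposition \ref{prop:lax},
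\[ p(te-w-sc)=\det(tI-A-sB), \]
where $A$ is symmetric with distinct eigenvalues and $B$ may be taken diagonal, of rank $r$. The kernel of $tI-A-sB$ has dimension at most $r+1\le m+1$. By (R1), the $f$-eigenvalues $\theta_1(s)>\cdots>\theta_k(s)$ of $w+sc$ are distinct for every $s\in\R$. By continuity, $\theta_i(s)$ is an $H_i$-eigenvalue for all $s$.

By (R3) and (R1), $c$ has $r$ positive $f$-eigenvalues $\gamma_1>\cdots>\gamma_r$, each of multiplicity one. For $1\le i\le r$,
\[ \lim_{s\to+\infty}\frac{\theta_i(s)}{s}=\gamma_i=\lim_{s\to-\infty}\frac{\theta_{k+1-i}(s)}{s}. \]
So $\gamma_i$ is an eigenvalue of $c$ for both $H_i$ and $H_{k+1-i}$, and these factors coincide.

For a polynomial $h$, let $h_\infty(t)$ be the coefficient of the highest power of $s$ in $h(te-w-sc)$. For $p$, this power is $s^r$, and $p_\infty$ is a nonzero multiple of the characteristic polynomial of a principal submatrix of $A$ of order $n-r$. By Cauchy's interlacing theorem, its roots have multiplicity at most $r+1$. Since $m\le n-r$, the highest power for $f$ is also $s^r$, and $f_\infty$ is the $m$th derivative of $p_\infty$. By (R1), its roots $b_1>\cdots>b_{k-r}$ are simple.

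As $s\to\pm\infty$, we have $s^{-r}f(te-w-sc)\to f_\infty(t)$. So $k-r$ of the $\theta_i(s)$ converge to the roots of $f_\infty$. The $r$ unbounded ones were identified above, and hence
\[ \lim_{s\to+\infty}\theta_{i+r}(s)=b_i=\lim_{s\to-\infty}\theta_i(s)\quad(1\le i\le k-r). \]
Thus $b_i$ is a root of both $(H_{i+r})_\infty$ and $(H_i)_\infty$. Up to a constant, $f_\infty$ is the product of the $h_\infty$ over the irreducible factors $h$ of $f$. As $b_i$ is a simple root, $H_{i+r}=H_i$.
\end{proof}

\begin{theorem}\label{thm:gcd}
\textup{(Coprime ranks)}
Suppose $p$ is squarefree and $\lplus$ has elements of ranks $r_1,\ldots,r_l\in\{1,\ldots,R\}$, with greatest common divisor $\kappa$. If $R\le m\le n-2R+1$, then $p^{(m)}$ has at most $\lfloor\kappa/2\rfloor+1$ irreducible factors, each of degree at least $\lfloor(n-m)/\kappa\rfloor$. It is irreducible and minimal if $\kappa=1$, or if $\kappa=2$ and $n-m$ is even.
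\end{theorem}

\begin{proof}
Fix a simple $w$ and let $k=n-m\ge2R-1$. By Proposition \ref{prop:period}, the sequence $H_1,\ldots,H_k$ has each $r_j$ as a period. The theorem of Fine and Wilf \cite{FW} states that a sequence of length at least $a+b-\gcd(a,b)$ with periods $a$ and $b$ has period $\gcd(a,b)$. Applying it repeatedly, we see that our sequence has period $\kappa$. Each irreducible factor $h$ of $p^{(m)}$ occurs $\deg h$ times in the sequence, so $\deg h\ge\lfloor k/\kappa\rfloor$.

Also, $H_{k+1-i}=H_i$ for $1\le i\le\kappa$. So the number of irreducible factors is at most the number of orbits of $i\mapsto k+1-i$ on $\mathbb{Z}/\kappa\mathbb{Z}$. This involution has at most two fixed points, and hence at most $\lfloor\kappa/2\rfloor+1$ orbits. In the two stated cases it has a single orbit.
\end{proof}

\begin{example}
Let $W$ be the $n\times n$ symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\omega_1,\ldots,\omega_{n-1}>0$, where $\sum_i\omega_i^2=1$. Its eigenvalues are distinct. Let $C_2=\diag(1,1,0,\ldots,0)$ and $C_3=\diag(0,0,1,1,1,0,\ldots,0)$. Take $p=\det$ and $e=I$.

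For $n\ge8$, let $\V$ be the span of $I,C_2,C_3,W$. A nondiagonal matrix in $\V$ has rank at least $n-1$, and a diagonal one is constant on blocks of sizes $2$, $3$, and $n-5$. So there is no rank-one element. Still, by Theorem \ref{thm:gcd}, $p^{(m)}$ is irreducible and minimal for $3\le m\le n-5$.

The parity condition for $\kappa=2$ cannot be dropped. For $n\ge5$, let $\V$ be the span of $I,C_2,W$. At $tI+sC_2+yW$, the polynomial $p^{(n-3)}$ is a multiple of the sum of the principal $3\times3$ minors, which equals
\[ (n-2)\,t\,\psi(t,s)-y^2\big((n-2)t+\gamma s\big),\qquad\psi=\tfrac{n(n-1)}6t^2+(n-1)ts+s^2. \]
Here $\gamma=\omega_2^2+2\sum_{i\ge3}\omega_i^2$ can be any number in $(0,2)$. Since $\psi(0,2-n)>0$ and $\psi(2,2-n)=n(4-n)/3<0$, we can arrange that $\psi(\gamma,2-n)=0$. Then $(n-2)t+\gamma s$ divides $p^{(n-3)}$. By Proposition \ref{prop:period}, $H_1=H_3$, so this linear factor carries the middle eigenvalue of every simple element. By Proposition \ref{prop:essential}, $p^{(n-3)}$ is not minimal.
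\end{example}

\section{Generic directions}

We now drop all assumptions on ranks and let the direction vary. A statement holds for \emph{generic} $d$ if it holds outside the zero set of a nonzero polynomial. We use a standard consequence of generic smoothness: if $Y$ is a complex variety and a constructible set $\Sigma\subseteq\C^N\times Y$ has Zariski dense projection to $\C^N$, then this projection has a holomorphic section over some open ball.

\begin{proposition}\label{prop:descent}
Let $f$ be a nonzero complex form of degree $\mu$, and let $0\le m<\mu$. For generic $d$, every $x$ with $\nabla(D_d^mf)(x)=0$ satisfies $\nabla f(x)=0$.
\end{proposition}

\begin{proof}
Otherwise, there is a holomorphic map $x(d)$ on a ball with $\nabla(D_d^mf)(x(d))=0$ and $\nabla f(x(d))\ne0$. Suppose $\nabla(D_d^jf)(x(d))\equiv0$ for some $j$ with $1\le j\le m$. By Euler's identity, $(D_d^jf)(x(d))\equiv0$. Differentiate this with respect to $d$ in a direction $v$. The term containing the derivative of $x(d)$ vanishes, leaving $j(D_vD_d^{j-1}f)(x(d))=0$. Thus $\nabla(D_d^{j-1}f)(x(d))\equiv0$. Descending to $j=0$ gives a contradiction.
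\end{proof}

\begin{theorem}\label{thm:generic}
\textup{(Minimality in a generic direction)}
Suppose either that $p$ is minimal, or that $p$ is squarefree and $\dim(\V/L)\ge3$. Then, for generic $d\in\Lambda_{++}$, all the polynomials $D_d^mp$, $1\le m\le n-1$, are irreducible and minimal.
\end{theorem}

\begin{proof}
If $p$ is minimal and $\dim(\V/L)\le2$, then $\lplus$ is an intersection of at most two half-spaces. So $n=2$ and $D_dp$ is linear. We may therefore assume the second hypothesis. Fix $m$, and put $k=n-m$ and $P_d=D_d^mp$.

\emph{Step 1: reduction to three variables.} The complex forms of degree $k$ that are zero or reducible form a Zariski closed set. So it suffices to find one complex $d$ for which $P_d$ is irreducible. Let $w$ be simple. Then $e$ and $w$ are independent modulo $L$, so they lie in a three-dimensional subspace $\W$ with $\W\cap L=\{0\}$. The restriction of $p$ to $\W$ is squarefree and complete. For $d$ in the complexification of $\W$, if $P_d|_\W=D_d^m(p|_\W)$ is irreducible, then so is $P_d$. Hence we assume that $\V=\R^3$ and $p$ is complete, and we let $d$ range over $\C^3$.

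\emph{Step 2: connectedness.} The curve $p=0$ in the complex projective plane $\PP^2$ has a finite singular set $S$. The forms $P_d$ span the same space as the partial derivatives of $p$ of order $m$. So their common zero set $Z$ consists of the points of multiplicity at least $m+1$, and $Z\subseteq S$. By elimination of indeterminacy \cite[Theorem II.7]{Beauville}, there is a composition $\pi:X\to\PP^2$ of blow-ups of points over $Z$ such that
\[ \pi^*\operatorname{div}(P_d)=F+C_d\qquad(P_d\ne0). \]
Here $F$ is a fixed divisor supported on $\pi^{-1}(Z)$, and the $C_d$ span a linear system without base points. Let $\phi$ be the morphism from $X$ to projective space defined by this system.

We claim that $\phi(X)$ is a surface. Since $k!\,D_d^mp(x)=m!\,D_x^kp(d)$, the map $\phi\circ\pi^{-1}$ is the projectivization of $x\mapsto D_x^kp$. The differential of the latter map at $e$ is $v\mapsto kD_vp^{(k-1)}$. The polynomial $p^{(k-1)}$ has degree $m+1\ge2$, so it is complete by Proposition \ref{prop:basic}$(c)$. By Proposition \ref{prop:basic}$(b)$, the differential is injective over $\R$, and hence over $\C$. This proves the claim.

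If a morphism from an irreducible projective variety to projective space has image of dimension at least two, then the preimage of every hyperplane is connected \cite[Theorem 3.3.3]{Lazarsfeld}. So every $C_d$ is connected. It remains to prove that $C_d$ is smooth for generic $d$. Indeed, it is then reduced and irreducible, and so is $\operatorname{div}(P_d)=\pi_*C_d$.

For generic $d$, the singular points of $P_d=0$ lie in $S$ by Proposition \ref{prop:descent}, and $P_d$ is nonzero on the finite set $S\setminus Z$. So $C_d$ is smooth outside $\pi^{-1}(Z)$.

\emph{Step 3: smoothness along an exceptional curve.} Let $E$ be an irreducible exceptional curve over a point $[z]\in Z$. We show that, for generic $d$, the local equations of $C_d$ have only simple zeros when restricted to $E$. Suppose not. Then there is a holomorphic map $\xi$ from a ball in $\C^3$ to $E$ such that the restricted equation vanishes to order at least two at $\xi(d)$. As there are no base points, $\xi$ is nonconstant, and hence open. By shrinking the ball, we may assume that $\xi$ takes its values near a general point of $E$.

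Complete $z$ to a basis $z,v_1,v_2$ of $\C^3$, and write $d=d_0z+d_1v_1+d_2v_2$. Label the affine coordinates in $z+y_1v_1+y_2v_2$ so that the order $\alpha\ge1$ of $y_1$ along $E$ is at most that of $y_2$. Taking an $\alpha$th root of $y_1$, we obtain local coordinates $(\tau,u)$ on $X$ in which $E=\{\tau=0\}$ and $\pi$ is given by
\[ x(\tau,u)=z+\tau^\alpha\big(v_1+\eta(\tau,u)v_2\big), \]
with $\eta$ holomorphic. If $N$ is the multiplicity of $E$ in $F$, then
\[ G(\tau,u;d):=P_d(x(\tau,u))=\tau^NT(\tau,u;d). \]
Here $T$ is a local equation of $C_d$, and $T(0,u;\cdot)$ is a nonzero form of degree $m$ for every $u$. Writing $\xi(d)=(0,u(d))$, and using subscripts for partial derivatives, we have
\begin{equation}\label{eq:double}
T(0,u(d);d)=T_u(0,u(d);d)=0.
\end{equation}
There are two cases, depending on the function $\eta_0(u)=\eta(0,u)$.

\emph{Case 1: $\eta_0$ is nonconstant.} Let $f(y_1,y_2)$ be the lowest homogeneous part of $p(z+y_1v_1+y_2v_2)$; its degree $\mu$ is at least $m+1$. With $\bar d=(d_1,d_2)$, the polynomial $P_d(z+y_1v_1+y_2v_2)$ equals $D_{\bar d}^mf$ plus terms of degree greater than $\mu-m$. Hence $N=\alpha(\mu-m)$ and
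\[ T(0,u;d)=(D_{\bar d}^mf)(1,\eta_0(u)). \]
After shrinking the ball again, neither $\eta_0'(u)$ nor $f(1,\eta_0(u))$ vanishes at $u=u(d)$. By \eqref{eq:double} and Euler's identity, the gradient of $D_{\bar d}^mf$ vanishes at $(1,\eta_0(u(d)))$, while that of $f$ does not. This happens for an open set of $\bar d$, contradicting Proposition \ref{prop:descent}.

\emph{Case 2: $\eta_0$ is constant.} Replacing $v_1$ by $v_1+\eta_0v_2$, we may assume $\eta_0=0$. Then
\[ x=z+O(\tau),\qquad\tau x_\tau=\alpha\tau^\alpha v_1+O(\tau^{\alpha+1}),\qquad x_u=O(\tau^{\alpha+1}). \]
Let $\partial_a$ denote differentiation with respect to $d$ in the direction $a$. The expression $\partial_aD_bP_d=mD_aD_bD_d^{m-1}p$ is symmetric in $a$ and $b$. Evaluate it at $x=x(\tau,u)$ with $b=x_u$, first for $a=x$ and then for $a=\tau x_\tau$. By Euler's identity and the chain rule,
\[ \partial_xG_u=k\,\partial_{x_u}G,\qquad\partial_{\tau x_\tau}G_u=\partial_{x_u}(\tau G_\tau). \]
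Both right-hand sides are $O(\tau^{N+\alpha+1})$. Comparing the coefficients of $\tau^N$ in the first identity and of $\tau^{N+\alpha}$ in the second, we get
\[ \partial_zT_u(0,u;d)=\partial_{v_1}T_u(0,u;d)=0. \]
So $T_u(0,u;d)=A(u)\,d_2^m$ for a holomorphic function $A$. As $u(d)$ is nonconstant, \eqref{eq:double} forces $A\equiv0$. Thus $T(0,u;d)$ does not depend on $u$. By \eqref{eq:double} again, it vanishes for all $d$ in a ball. This contradicts $T(0,u;\cdot)\ne0$.

There are only finitely many exceptional curves, so $C_d$ is smooth for generic $d$, as required.
\end{proof}

\begin{remark}
Neither part of the second hypothesis can be omitted. If $\dim(\V/L)\le2$, then $p$ and all its derivatives are products of linear forms. If $p=Q^3$ with $Q=x_1^2-x_2^2-x_3^2$, then
\[ D_d^3p=6\,(D_dQ)\big((D_dQ)^2+6Q(d)\,Q\big) \]
is reducible for every $d\in\Lambda_{++}$. Also, Example \ref{ex:count} shows that a minimal polynomial can have exceptional directions.
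\end{remark}

Example \ref{ex:degree} shows that the degree bound in Theorem \ref{thm:rankr} is sharp for an arbitrary factor of $p'$. It does not settle the corresponding question for the minimal polynomial, which we leave open.

\medskip
\noindent\textbf{Problem:} Suppose $p$ is squarefree and $\lplus$ has an element of rank $r\ge2$. Must the minimal polynomial of $\lplus^{(1)}$ have degree at least $(n-1)/r$?

\end{document}
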